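# THE LARGEST LOSS OF EFFICIENCY UNDER ADAPTATION ON REGULAR SCALES OF CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

A function observed in Gaussian white noise is known to lie in one of finitely many classes. The loss of efficiency under adaptation is the smallest factor within which one estimator matches the minimax risks of all the classes. We find its largest asymptotic value over regular scales, that is, families of pairwise intersecting convex classes on which the two-point obstruction to adaptation is negligible. For the $L_q$-risk, $1<q<\infty$, this value is the norm of the operator $f\mapsto f-\int f$ in $L_q[0,1]$. It is explicit and equals 1 only for $q=2$. For $q=1,\infty$ and a bounded number of classes it is 2. For estimation of linear images of the function in a superreflexive Banach space, it is a geometric constant that measures the failure of a uniform Opial condition. The proofs do not require the exact asymptotics of any minimax risk.

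*AMS subject classifications.* 62G05, 62C20, 46B20.
*Key words and phrases.* Gaussian white noise, loss of efficiency under adaptation, exact constants, aggregation, Opial's condition.

**1. Introduction.** Suppose that a function $f$ belongs to one of the classes $\mathscr F_1,\dots,\mathscr F_s$ and that we are not told which one. On each class, the maximal risk of an estimator can be divided by the minimax risk. The largest of these ratios, minimized over estimators, is the *loss of efficiency under adaptation* (LEF) studied by Tsybakov (1998). Adaptation is rate optimal if the LEF stays bounded, and sharp if it tends to 1. The theory of rates is surveyed by Lepski (2022). This paper is about the constant.

For the $L_2$-risk there is usually no loss. This was discovered by Efroimovich and Pinsker (1984) for ellipsoids, and it holds for Besov balls as well [Zhang (2005)]. The general reason is that estimators can be aggregated in $L_2$ with leading constant 1 [Nemirovski (2000), Tsybakov (2003)].

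For the sup-norm, a loss occurs on Hölder scales [Lepski (1992)] and on Sobolev scales [Tsybakov (1998)]. In both examples the two-point bounds of Lepski (1990) and Brown and Low (1996) have the same order as the minimax risk.

Two questions remain. Is adaptation sharp whenever these two-point bounds are negligible, as they typically are for integral risks? If not, how much can be lost? Tsybakov (1998) points out why such questions are hard: the LEF compares two quantities whose exact asymptotics are almost never known.

We answer both questions for scales of pairwise intersecting convex classes. Such a scale is called *regular* if its two-point modulus is negligible in the sense of Definition 2. For the $L_q$-risk, $1<q<\infty$, we prove that

$$\sup_{\text{regular scales}}\ \limsup_{\varepsilon\to0}\ \mathrm{LEF}=c_q, \tag{1.1}$$

where $\varepsilon$ is the noise level and

$$c_q=\sup_{0<\alpha<1}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}\big(\alpha^{1/(q-1)}+(1-\alpha)^{1/(q-1)}\big)^{1-1/q}. \tag{1.2}$$

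This number is known as the norm of $f\mapsto f-\int f$ in $L_q[0,1]$ [Franchetti (1990), Móri (2009)]. One has $c_2=1$ and $c_q>1$ otherwise.

Thus $q=2$ is the only exponent for which the Efroimovich–Pinsker phenomenon is a general law. For other $q$, adaptation has a second source of loss, which lies in the geometry of the norm. This loss is moderate: $c_{3/2}=c_3\approx1.096$ and $c_{4/3}=c_4\approx1.212$. We also identify the corresponding constant for every superreflexive norm.

The closest earlier results concern aggregation. Selection rules with leading constant 3 are due to Yatracos (1985) and Devroye and Lugosi (2001) for $L_1$, and to Goldenshluger (2009) for $L_q$. Bousquet, Kane and Moran (2019) proved that the best constant in total variation is 2 when the output need not be one of the candidates. We use their argument for $q=1,\infty$. For $1<q<\infty$ we correct the candidates repeatedly, until the error is nearly annihilated by certain linear functionals that depend on the current estimate.

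Relation (1.1) describes the worst case, and a particular scale can have a smaller loss. The sup-norm scales of Lepski (1992) and Tsybakov (1998) are not regular, and their exact losses are not considered here.

**2. The model and definitions.** We observe

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1, \tag{2.1}$$

where $W$ is a standard Wiener process. Let $(X,\|\cdot\|)$ be a real Banach space. Let $T$ be a linear map, not necessarily continuous, from a linear subspace $V$ of $L_2[0,1]$ to $X$. The aim is to estimate $Tf$. We speak of the *$L_q$-risk* when $X=L_q[0,1]$ and $Tf=f$.

An estimator is a measurable, separably valued function of $Y$ with values in $X$. Fix $p\ge1$ and put

$$Q(\hat x,\mathscr F)=\sup_{f\in\mathscr F}\big(E_f\|\hat x-Tf\|^p\big)^{1/p},\qquad R(\mathscr F)=\inf_{\hat x}Q(\hat x,\mathscr F).$$

A *scale* is a family $\mathscr F_1,\dots,\mathscr F_s\subset V$ whose minimax risks $R_j=R(\mathscr F_j)$ are positive and finite. The smallest and largest of them are denoted by $R_{\min}$ and $R_{\max}$. Unless stated otherwise, $s$, the classes and $T$ may depend on $\varepsilon$, while $X$ and $p$ are fixed.

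DEFINITION 1 [Tsybakov (1998)]. The *loss of efficiency under adaptation* on the scale is

$$\mathrm{LEF}=\inf_{\hat x}\max_{1\le j\le s}Q(\hat x,\mathscr F_j)/R_j .$$

Following Cai and Low (2005), introduce the between-class moduli

$$\omega_{ij}(u)=\sup\{\|Tf-Tg\|:\ f\in\mathscr F_i,\ g\in\mathscr F_j,\ \|f-g\|_2\le u\},$$

and set

$$\ell=\log\frac{e\,s\,R_{\max}}{R_{\min}},\qquad \Lambda=\max_{i,j}\frac{\omega_{ij}(\varepsilon\sqrt\ell)}{R_i+R_j}. \tag{2.2}$$

DEFINITION 2. A scale is *convex* if its classes are convex and any two of them intersect. It is *regular* if, in addition, $\Lambda\to0$ as $\varepsilon\to0$.

The classes need not be nested or symmetric. On a convex scale the set $\mathscr F_i-\mathscr F_j$ is convex and contains 0, so that

$$\omega_{ij}(tu)\le t\,\omega_{ij}(u),\qquad t\ge1. \tag{2.3}$$

REMARK 1. Some restriction of this kind is needed. For estimation at a point on Sobolev classes, the LEF tends to infinity [Tsybakov (1998)].

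REMARK 2. For the $L_q$-risk with $q\le2$ we have $\omega_{ij}(u)\le u$. Hence every convex scale with $R_{\min}/(\varepsilon\sqrt\ell)\to\infty$ is regular. For $q>2$ one can use the inequality $\|g\|_q\le\|g\|_2^{2/q}\|g\|_\infty^{1-2/q}$. Together with the classical sup-norm moduli and $L_2$ rates, it shows that a fixed finite scale of Hölder balls is regular for every $q<\infty$. The same holds for $L_2$-Sobolev balls of smoothness at least $\beta_1>1/2$ when $q<4\beta_1+2$.

**3. Loss of efficiency for the $L_q$-risks.** Define $c_q$ by (1.2) for $1<q<\infty$, and put $c_1=c_\infty=2$. The upper bounds are nonasymptotic.

THEOREM 1. *Consider the $L_q$-risk and let $0<\eta<1$. There is $C=C(p,q,\eta)$ such that, for every $\varepsilon>0$ and every convex scale,*

$$\mathrm{LEF}\le\begin{cases}c_q+\eta+C\Lambda,& 1<q<\infty,\\ 2+\eta+C\sqrt s\,\Lambda,& q=1,\infty.\end{cases}$$

For $1<q\le2$, convexity can be relaxed. Call a class *star-shaped* if it has an element $f_0$ such that it contains the segment from $f_0$ to any of its points. This covers, for example, the usual sparsity classes.

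THEOREM 2. *Consider the $L_q$-risk with $1<q\le2$, and let $0<\eta<1$. There is $C=C(p,q,\eta)$ with the following properties.*

(i) *For any $a_1,\dots,a_s\in L_q$ there is an estimator $\hat f$ such that, for all $f\in L_2$,*

$$\big(E_f\|\hat f-f\|_q^p\big)^{1/p}\le(c_q+\eta)\min_j\|a_j-f\|_q+C\varepsilon\sqrt{\log(es)} .$$

(ii) *On every scale of star-shaped classes,*

$$\mathrm{LEF}\le c_q+\eta+C\varepsilon\sqrt{\log(es)}/R_{\min}.$$

The constant $c_q$ cannot be reduced, even for two nested classes.

THEOREM 3. (i) *Let $1\le q<\infty$ and $1<c<c_q$. There are two nested, symmetric, convex and compact subsets of $L_q$, independent of $\varepsilon$, that form a regular scale for the $L_q$-risk and satisfy*

$$\liminf_{\varepsilon\to0}\mathrm{LEF}\ge c.$$

*Their minimax risks are of the order of positive powers of $\varepsilon$.*

(ii) *For the $L_\infty$-risk there is a regular scale of two nested classes, depending on $\varepsilon$, with $\mathrm{LEF}\to2$.*

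Since $\mathrm{LEF}\ge1$ always, Theorems 1 and 3 prove (1.1). They also prove it for $q=1,\infty$ if $s$ is bounded. Unlike the sup-norm bounds of Tsybakov (1998), the answer does not depend on $p$.

For $1<q<2$, the constant $c_q$ in Theorem 2(i) is also optimal, already for $s=2$. Indeed, part (ii) is deduced from part (i), so a smaller constant would contradict Theorem 3.

**4. Loss of efficiency for general norms.** The constant $c_q$ is a special value of the following quantity.

DEFINITION 3. Let $\kappa(X)$ be the infimum of the numbers $c\ge1$ for which there is an integer $k$ with the following property. For every $a\in X$ there is a closed subspace $E\subset X$ of codimension at most $k$ such that

$$\|x\|\le c\,\|x-a\|\qquad\text{for all }x\in E. \tag{4.1}$$

Taking for $E$ the kernel of a norming functional of $a$ gives $\kappa(X)\le2$. In a Hilbert space it gives $\kappa(X)=1$.

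The equality $\kappa(X)=1$ is a uniform version of the nonstrict condition of Opial (1967). That condition asks that $\limsup\|x_k\|\le\limsup\|x_k-a\|$ for all $a$ and all weakly null sequences $(x_k)$.

Recall that $X$ is *superreflexive* if and only if it has an equivalent uniformly convex norm [Enflo (1972)]. We say that $X$ *contains $\ell_q^n$ uniformly* if it contains almost isometric copies of $\ell_q^n$ for every $n$.

THEOREM 4. *Let $0<\eta<1$. If $X$ is superreflexive, there is $C=C(X,p,\eta)$ such that, for every $\varepsilon$, every $T$ and every convex scale,*

$$\mathrm{LEF}\le\kappa(X)+\eta+C\Lambda. \tag{4.2}$$

*For an arbitrary Banach space, with $C=C(p,\eta)$,*

$$\mathrm{LEF}\le2+\eta+C\sqrt s\,\Lambda. \tag{4.3}$$

THEOREM 5. *Suppose that $X$ is superreflexive or contains $\ell_1^n$ uniformly, and let $1<c<\kappa(X)$. There are two fixed, nested, symmetric convex classes and linear maps $T=T_\varepsilon$ into $X$ for which the scale is regular and $\liminf_{\varepsilon\to0}\mathrm{LEF}\ge c$.*

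Thus, for superreflexive $X$, the largest asymptotic loss over all linear maps and regular scales is exactly $\kappa(X)$. In particular, sharp adaptation is possible in all these problems if and only if $\kappa(X)=1$.

PROPOSITION 1. *If $X$ contains $\ell_q^n$ uniformly, $1\le q<\infty$, then $\kappa(X)\ge c_q$. Moreover, $\kappa(L_q[0,1])=c_q$ for $1<q<\infty$.*

Theorem 1 follows from Theorem 4 and Proposition 1. Theorems 2 and 4 are proved in Section 6, Theorems 3 and 5 in Section 7, and Proposition 1 in the Appendix.

REMARK 3. An infinite-dimensional Banach space contains $\ell_q^n$ uniformly when $q$ is the supremum of its types or the infimum of its cotypes [Maurey and Pisier (1976)]. These two indices do not change under renorming. Therefore no equivalent norm on $L_q$, $1<q<\infty$, has a constant $\kappa$ smaller than $c_q$. This includes norms defined through wavelet coefficients.

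**5. Lemmas.** Below, a *functional* is an element of the unit ball of the dual space. We use three standard facts.

First, a normed space of dimension $k$ has a set $\Phi$ of at most $5^k$ functionals such that

$$\|v\|\le2\max_{\phi\in\Phi}|\phi(v)|\qquad\text{for all }v. \tag{5.1}$$

It suffices to take norming functionals of a $1/2$-net of the unit sphere.

Second, if $Z$ is centered Gaussian with variance at most 1 and $\xi\sim\mathcal N(0,1)$, then

$$E(|Z|-\lambda)_+^p\le e^{-\lambda^2/2}E|\xi|^p,\qquad\lambda\ge0. \tag{5.2}$$

Third, on a superreflexive space fix an equivalent uniformly convex norm $\|\cdot\|_*\le\|\cdot\|$. Its square is uniformly convex on the unit ball. So for each $\gamma>0$ there is $\delta(\gamma)\in(0,1/2]$ such that

$$\Big\|\frac{u+w}2\Big\|_*^2\le\frac{\|u\|_*^2+\|w\|_*^2}2-\delta(\gamma)\quad\text{if }\|u\|_*,\|w\|_*\le1,\ \|u-w\|\ge\gamma. \tag{5.3}$$

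LEMMA 1. *Let $\kappa(X)<c\le3$. There is an integer $m$ such that every $a\in X$ has a nonempty set $\Phi(a)$ of at most $m$ functionals with*

$$\|x\|\le c\|x-a\|+8\max_{\phi\in\Phi(a)}|\phi(x)|\qquad\text{for all }x\in X. \tag{5.4}$$

PROOF. Take $E$ as in (4.1). By the triangle inequality, $\|x\|\le c\|x-a\|+(1+c)\operatorname{dist}(x,E)$. Now apply (5.1) in the quotient space $X/E$. □

The next two lemmas are deterministic. A *procedure* is given points $a_1,\dots,a_s\in X$. In each of several rounds it asks about finitely many functionals $\phi$ and receives a real answer $y$ for each. It then returns a point $\hat x$. For $x\in X$ put

$$d=\min_j\|x-a_j\|,\qquad\Delta=\max|y-\phi(x)|,$$

where the maximum runs over all the questions asked. The procedure does not know $x$, $d$ or $\Delta$.

LEMMA 2. *Let $X$ be superreflexive and $0<\eta<1$. There are integers $n,m$, depending only on $X$ and $\eta$, and a procedure with $n$ rounds of at most $ms^2$ questions such that, for all answers and all $x\in X$,*

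$$\|\hat x-x\|\le(\kappa(X)+\eta)\,d+24\Delta .$$

PROOF. Use Lemma 1 with $c=\kappa(X)+\eta/2$. Put $\gamma=\eta/32$ and $\delta=\delta(\gamma)$, and take $n>1/(2\delta)$. For $z\in X$ let $\Psi(z)=\bigcup_j\Phi(a_j-z)$. Applying (5.4) to $x-z$ and $a_j-z$ gives

$$\|x-z\|\le cd+8\max_{\phi\in\Psi(z)}|\phi(x-z)|. \tag{5.5}$$

We look for a point $z$ that nearly agrees with the answers to its own questions $\Psi(z)$.

For each $i\le s$, in parallel, define points $z_{i,0},\dots,z_{i,n}$ recursively. Let $z_{i,\nu}$ minimize

$$F_{i,\nu}(z)=\gamma^2\|z-a_i\|_*^2+\max_{\nu'<\nu}D_{i,\nu'}^2(z),$$

where an empty maximum is 0. If $\nu<n$, ask about all $\phi\in\Psi(z_{i,\nu})$. With the answers $y_\phi$, put

$$D_{i,\nu}(z)=\max_{\phi\in\Psi(z_{i,\nu})}|y_\phi-\phi(z)|.$$

The minimizers exist because $F_{i,\nu}$ is continuous, convex and coercive, and $X$ is reflexive. Return a point $z_{i,\nu}$, $\nu<n$, with the smallest value of $D_{i,\nu}(z_{i,\nu})$.

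To bound this value we use a potential argument of the kind familiar from the perceptron. Fix $i$ with $\|x-a_i\|=d$ and drop it from the notation. Put $v=\gamma d+\Delta$. We claim that $D_\nu(z_\nu)\le2v$ for some $\nu<n$.

If $v=0$, this holds for $z_0=a_i=x$. Let $v>0$. For every $\nu$ we have $F_\nu(z_\nu)\le F_\nu(x)\le v^2$. Hence

$$\gamma\|z_\nu-a_i\|_*\le v,\qquad D_\nu(z_{\nu+1})\le v.$$

Suppose that the claim fails. Since $D_\nu$ is 1-Lipschitz, $\|z_{\nu+1}-z_\nu\|>v$ for all $\nu<n$. Apply (5.3) to $\gamma(z_\nu-a_i)/v$ and $\gamma(z_{\nu+1}-a_i)/v$. As the second term of $F_\nu$ is convex, we get

$$F_\nu(z_\nu)\le F_\nu\Big(\frac{z_\nu+z_{\nu+1}}2\Big)\le\frac{F_\nu(z_\nu)+F_\nu(z_{\nu+1})}2-\delta v^2 .$$

Therefore $F_{\nu+1}(z_{\nu+1})\ge F_\nu(z_{\nu+1})\ge F_\nu(z_\nu)+2\delta v^2$. Summing gives $F_n(z_n)\ge2n\delta v^2>v^2$, a contradiction.

The claim and (5.5) yield

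$$\|\hat x-x\|\le cd+8(2v+\Delta)=(c+16\gamma)d+24\Delta. \qquad\square$$

The following lemma is the argument of Bousquet, Kane and Moran (2019), written for a general norm.

LEMMA 3. *Let $X$ be any Banach space, $0<\eta<1$ and $\tau>0$. There is a procedure with $n=1+\lceil2s/\eta\rceil$ rounds of at most $s^2$ questions such that, for all answers and all $x\in X$,*

$$\|\hat x-x\|\le(2+\eta)d+3\Delta+\tau.$$

PROOF. At any stage, let $b_j$ be the largest value of $|\phi(a_j)-y|$ over the questions asked so far. Then $b_j\le\|x-a_j\|+\Delta$.

In the first round, ask about norming functionals of all the differences $a_j-a_i$. If $\|x-a_i\|=d$, this gives

$$b_j\ge\|a_j-a_i\|-d-\Delta\ge\|x-a_j\|-2d-\Delta .$$

So $\sum_jb_j$ can increase by at most $2s(d+\Delta)$ in the remaining rounds.

At the start of each further round, put $v=\inf_z\max_j(\|z-a_j\|-b_j)$. By separation of convex sets in $\mathbb R^s$, there is a probability vector $w$ with

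$$\sum_jw_j(\|z-a_j\|-b_j)\ge v\qquad\text{for all }z.$$

Apply the Hahn–Banach theorem to the point $(w_ja_j)_j$ and the subspace $\{(w_jz)_j:z\in X\}$ in the $\ell_1$-sum of $s$ copies of $X$. It gives functionals $\phi_j$ with $\sum_jw_j\phi_j=0$ and $\sum_jw_j(\phi_j(a_j)-b_j)\ge v$. Ask about these functionals. For some $j$ we have $\phi_j(a_j-x)\ge b_j+v$, so $b_j$ increases by at least $v-\Delta$.

The number $v$ never increases. Its final value therefore satisfies $(n-1)(v-\Delta)\le2s(d+\Delta)$, whence $v\le\eta d+2\Delta$. Return a point $\hat x$ with $\|\hat x-a_j\|\le b_j+v+\tau$ for all $j$. The triangle inequality through $a_i$ completes the proof. □

The answers will come from the next lemma. It uses the pairwise affine estimators of Cai and Low (2005), combined as in Juditsky and Nemirovski (2020).

LEMMA 4. *Consider a convex scale and an observation $Y'$ of the form (2.1) with noise level $\sigma$. Let $\lambda\ge1$, and suppose that $\omega_{ij}(\sigma\lambda)\le\Lambda'(R_i+R_j)$ for all $i,j$. For every functional $\phi$ there is a statistic $y$ such that, for all $l$ and all $f\in\mathscr F_l$,*

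$$|y-\phi(Tf)|\le3\Lambda'R_l+\zeta,$$

*where $\zeta\ge0$ and $E_f\zeta^p\le(2\Lambda'R_{\max})^ps^2e^{-\lambda^2/2}E|\xi|^p$.*

PROOF. Write $G=\phi\circ T$, $u=\sigma\lambda$ and $w_{ij}=\Lambda'(R_i+R_j)$. By (2.3), the sublinear function $P(h)=w_{ij}\|h\|_2/u-G(h)$ is at least $-w_{ij}$ on the convex set $\mathscr F_i-\mathscr F_j$.

The Mazur–Orlicz form of the Hahn–Banach theorem gives a linear minorant of $P$ on $V$ with the same infimum over this set. The minorant has the form $\langle k_{ij},\cdot\rangle-G$, with $\|k_{ij}\|_2\le w_{ij}/u$. Thus

$$G(f)-\langle k_{ij},f\rangle\le G(g)-\langle k_{ij},g\rangle+w_{ij},\qquad f\in\mathscr F_i,\ g\in\mathscr F_j .$$

Let $b_{ij}$ be the supremum of the left-hand side, and put $y_{ij}=b_{ij}+\int k_{ij}\,dY'$. Then

$$E_fy_{ij}\ge G(f)\ \text{ on }\mathscr F_i,\qquad E_fy_{ij}\le G(f)+w_{ij}\ \text{ on }\mathscr F_j.$$

Moreover, $y_{ij}-E_fy_{ij}=w_{ij}Z_{ij}/\lambda$, where $Z_{ij}$ is centered Gaussian with variance at most 1. Hence

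$$|y_{ij}-E_fy_{ij}|\le w_{ij}+\zeta,\qquad\zeta=2\Lambda'R_{\max}\max_{i,j}(|Z_{ij}|-\lambda)_+.$$

The moment bound for $\zeta$ follows from (5.2). Define

$$y=\max_i\min_j\big(y_{ij}+\Lambda'R_j-2\Lambda'R_i\big).$$

Let $f\in\mathscr F_l$. The choice $i=l$ gives $y\ge G(f)-3\Lambda'R_l-\zeta$. The choice $j=l$ gives $y\le G(f)+3\Lambda'R_l+\zeta$. □

For the lower bounds we test one hypothesis against a mixture, as in Theorem 6(i) of Tsybakov (1998).

LEMMA 5. *Let $N\to\infty$ as $\varepsilon\to0$. Suppose that the functions $f_k-f_0$, $1\le k\le N$, are orthogonal, that $\|f_k-f_0\|_2^2\le\frac23\varepsilon^2\log N$, and that $\|Tf_k-Tf_0\|\ge D=D_\varepsilon>0$. Put $\mathscr H=\{f_0,\dots,f_N\}$. Then:*

(i) $R(\mathscr H)\ge(1/4-o(1))D$;

(ii) *if $E_{f_0}\|\hat x-Tf_0\|=o(D)$, then $Q(\hat x,\mathscr H)\ge(1-o(1))D$.*

PROOF. By orthogonality, the $\chi^2$-divergence of $N^{-1}\sum_{k\ge1}P_{f_k}$ from $P_{f_0}$ equals

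$$N^{-2}\sum_{k\ge1}\big(e^{\|f_k-f_0\|_2^2/\varepsilon^2}-1\big)\le N^{-1/3}.$$

So the total variation distance tends to 0. For $0<t<1$, the triangle inequality gives

$$P_{f_0}(\|\hat x-Tf_0\|\ge tD)+\max_{k\ge1}P_{f_k}(\|\hat x-Tf_k\|\ge(1-t)D)\ge1-o(1).$$

For (i), take $t=1/2$. For (ii), take $t$ arbitrarily small and apply Markov's inequality to the first term. □

Let $c>1$, $1<r\le2$ and $A<\infty$. A *$(c,r,A)$-system* in $X$ consists of a point $a$ and a finite or infinite sequence $(x_k)_{k\ge1}$ such that

$$\|a\|\le1,\qquad\|x_k-a\|\le1,\qquad\|x_k\|\ge c,\qquad\Big\|\sum_k\theta_kx_k\Big\|\le A|\theta|_r . \tag{5.6}$$

Here $|\theta|_r$ is the $\ell_r$-norm, and the last inequality is required for all finitely supported $\theta$.

In such a system, long averages of the $x_k$ are close to 0, yet $a$ is a better common approximation to them than 0. This is the source of the loss. A minimax estimator can use $a$, while adaptation to a smaller class forces the use of 0.

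LEMMA 6. (i) *Let $1\le q<\infty$ and $1<c<c_q$. Then $L_q[0,1]$ has an infinite $(c,2,A)$-system with $x_k=\mu h_k$. Here $\mu>0$, and the functions $h_0=1,h_1,h_2,\dots$ are orthonormal and uniformly bounded.*

(ii) *Suppose that $X$ is superreflexive and $1<c<\kappa(X)$, or that $X$ contains $\ell_q^n$ uniformly, $q<\infty$, and $1<c<c_q$. Then, for some $r$ and $A$, the space $X$ has $(c,r,A)$-systems of every finite length.*

Lemma 6 is proved in the Appendix.

**6. Proofs of the upper bounds.** We begin with three preparations.

*Splitting the observation* [cf. Nemirovski (2000)]. Let $\sum_\nu\varepsilon_\nu^{-2}=\varepsilon^{-2}$, the sum being finite, and let $W_\nu$ be independent auxiliary Wiener processes. A computation of covariances shows that the processes

$$Y_\nu=Y+\varepsilon_\nu W_\nu-\varepsilon^2\sum_{\nu'}\varepsilon_{\nu'}^{-1}W_{\nu'}$$

are independent and satisfy (2.1) with noise levels $\varepsilon_\nu$. Since $p\ge1$, averaging an estimator over the auxiliary processes does not increase its risk. So randomized estimators may be used.

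*Changing the noise level.* Let $\mathscr F$ be star-shaped about $f_0$, and let $\lambda\ge1$. An observation of $f\in\mathscr F$ with noise level $\lambda\varepsilon$ is affinely equivalent to an observation of $f_0+(f-f_0)/\lambda\in\mathscr F$ with noise level $\varepsilon$. By linearity of $T$, the minimax risk at level $\lambda\varepsilon$ is at most $\lambda R(\mathscr F)$.

Consequently, from an observation $Y_0$ with level $\varepsilon_0=(1+\eta)\varepsilon$ we can construct estimators $a_j$ with

$$\sup_{f\in\mathscr F_j}\big(E_f\|a_j-Tf\|^p\big)^{1/p}\le(1+2\eta)R_j . \tag{6.1}$$

The precision left over is $\varepsilon^{-2}-\varepsilon_0^{-2}\ge\eta\varepsilon^{-2}/2$.

*Measurability.* By uniform approximation we may take the $a_j$ in (6.1) to be countably valued. We also round every answer to a multiple of a small $\tau>0$. All the choices made by a procedure are then functions of countably valued random variables, and hence are measurable.

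PROOF OF THEOREM 4. We may assume that $\Lambda<\infty$. Put $\tau=\eta R_{\min}$. Use the procedure of Lemma 2 for (4.2), and that of Lemma 3 for (4.3). Let $n$ be its number of rounds, and let $M$ be the resulting bound on the total number of questions. In both cases $M\le Cs^3$.

Split $Y$ into $Y_0$, with level $(1+\eta)\varepsilon$, and $Y_1,\dots,Y_n$, with a common level $\sigma\le\varepsilon\sqrt{2n/\eta}$. Give the procedure the points $a_j$ from (6.1). Answer the questions of round $\nu$ by applying Lemma 4 to $Y_\nu$, with

$$\lambda^2=2\log\big(eMs^2(R_{\max}/R_{\min})^p\big)\le C\ell .$$

By (2.3), the hypothesis of Lemma 4 holds with $\Lambda'=C\sqrt n\,\Lambda$.

Let $f\in\mathscr F_l$ and $x=Tf$. The questions of round $\nu$ depend only on $Y_0,\dots,Y_{\nu-1}$, so Lemma 4 applies conditionally on these processes. Summed over all the questions, the $p$th moments of the variables $\zeta$ do not exceed $(2\Lambda'R_{\min})^pE|\xi|^p$. Hence

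$$(E_f\Delta^p)^{1/p}\le3\Lambda'R_l+C\Lambda'R_{\min}+\tau\le(C\sqrt n\,\Lambda+\eta)R_l .$$

Also $d\le\|a_l-Tf\|$. In the superreflexive case, Lemma 2, (6.1) and Minkowski's inequality give

$$\frac{Q(\hat x,\mathscr F_l)}{R_l}\le(\kappa(X)+\eta)(1+2\eta)+24\eta+C\sqrt n\,\Lambda .$$

Here $n$ depends only on $X$ and $\eta$. Replacing $\eta$ by a fixed small multiple of it proves (4.2). With Lemma 3 we have $n\le Cs$, and the same computation proves (4.3). □

PROOF OF THEOREM 2. (i) Since $q\le2$, a functional on $L_q$ is given by a function $\phi$ with $\|\phi\|_2\le\|\phi\|_{q/(q-1)}\le1$.

Split $Y$ into $n$ copies with level $\varepsilon\sqrt n$. Run the procedure of Lemma 2, answering in round $\nu$ by $\int\phi\,dY_\nu$, rounded with $\tau=\varepsilon$. Before rounding, each of the at most $M=nms^2$ errors is conditionally centered Gaussian with variance at most $n\varepsilon^2$. By (5.2) with $\lambda^2=2\log(eM)$,

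$$(E_f\Delta^p)^{1/p}\le C\varepsilon\sqrt{\log(es)} .$$

Lemma 2 and Proposition 1 give the result.

(ii) Split $Y$ into $Y_0$, with level $(1+\eta)\varepsilon$, and $Y_1$, with level at most $\varepsilon\sqrt{2/\eta}$. Construct the $a_j$ of (6.1) from $Y_0$. Conditionally on $Y_0$, apply (i) to $Y_1$. By Minkowski's inequality,

$$Q(\hat f,\mathscr F_l)\le(c_q+\eta)(1+2\eta)R_l+C\varepsilon\sqrt{\log(es)} .$$

Divide by $R_l$ and rescale $\eta$. □

**7. Proofs of the lower bounds.** Theorems 3(i) and 5 use the same classes.

PROOF OF THEOREMS 3(i) AND 5. Choose $c'>c$ that is still smaller than $c_q$ or $\kappa(X)$, respectively. Lemma 6 provides $(c',r,A)$-systems. If $X$ contains $\ell_1^n$ uniformly, this uses $c'<\kappa(X)\le2=c_1$.

*The classes.* For Theorem 3(i), take $(h_k)_{k\ge0}$ from Lemma 6(i). For Theorem 5, take any orthonormal sequence. For $\beta>0$ put $\rho_k=(\log(k+2))^{-\beta}$ and

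$$\mathscr S_\beta=\Big\{\sum_{k\ge0}\theta_kh_k:\ \sum_{k\ge1}\frac{\theta_k^+}{\rho_k}\le\frac{1+\theta_0}2,\ \ \sum_{k\ge1}\frac{\theta_k^-}{\rho_k}\le\frac{1-\theta_0}2\Big\},$$

where $\theta_k^+$ and $\theta_k^-$ are the positive and negative parts of $\theta_k$.

These classes are convex and symmetric, and they decrease as $\beta$ increases. Their elements satisfy $|\theta_0|\le1$ and $\sum_{k\ge1}|\theta_k|/\rho_k\le1$. Since $\rho_k\to0$, the set of coefficients is compact in $\ell_1$. So $\mathscr S_\beta$ is compact in $L_q$ when the $h_k$ are uniformly bounded.

Our scale is $\{\mathscr S_\beta,\mathscr S_{2\beta}\}$, with $0<\beta\le(r-1)/8$ to be chosen. Define

$$L=(2/\varepsilon^2)^{1/(2\beta+1)},\qquad\psi_\beta=L^{-\beta}=\varepsilon\sqrt{L/2},\qquad N=\lfloor e^L\rfloor-2 .$$

Let $T(\sum\theta_kh_k)=\sum\theta_kx_k$, with the following conventions.

For Theorem 3(i), use the infinite system and $x_0=\mu h_0$. Then $Tf=\mu f$, and the factor $\mu$ changes neither the LEF nor $\Lambda$.

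For Theorem 5, use a system of length $N$, and put $x_k=0$ for $k=0$ and for $k>N$.

In both cases the upper bounds in (5.6) hold for the whole sequence $(x_k)_{k\ge1}$, and $\|x_k\|\ge c'$ for $1\le k\le N$.

*Lower bound on the minimax risk.* Let $f_0=h_0$ and $f_k=h_0+\psi_\beta h_k$ for $1\le k\le N$. These functions belong to $\mathscr S_\beta$, because $\rho_k\ge\psi_\beta$ for $k\le N$. For small $\varepsilon$ they satisfy the conditions of Lemma 5 with $D=c'\psi_\beta$. Hence

$$R(\mathscr S_\beta)\ge(1/4-o(1))\psi_\beta. \tag{7.1}$$

*Upper bound on the minimax risk.* Fix $0<\eta<1$. Let $K$ be the largest integer with $\log(K+2)\le\eta L$, and put $\bar\rho=\eta^{-\beta}\psi_\beta$. Then $\rho_k\le\bar\rho$ for $k>K$, and so

$$\sum_{k>K}\theta_k^\pm\le m_\pm,\qquad m_\pm=\bar\rho(1\pm\theta_0)/2.$$

Since $\|x_k-a\|\le1$ and $\|a\|\le1$, it follows that $\|\sum_{k>K}\theta_k^\pm x_k-m_\pm a\|\le m_\pm$. Taking the difference of these two vectors, we obtain

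$$\Big\|\sum_{k>K}\theta_kx_k-\bar\rho\,\theta_0a\Big\|\le\bar\rho. \tag{7.2}$$

Let $y_k=\int h_k\,dY=\theta_k+\varepsilon\xi_k$. Let $\hat\theta_k$ be obtained by soft thresholding $y_k$ at $\tau_k=2\varepsilon\sqrt{p\log(k+2)}$. Consider the estimator

$$\tilde x=y_0x_0+\sum_{k=1}^K\hat\theta_kx_k+\bar\rho\,y_0a .$$

Soft thresholding satisfies

$$|\hat\theta_k-\theta_k|\le\min(|\theta_k|,2\tau_k)+(\varepsilon|\xi_k|-\tau_k)_+ .$$

By (5.2), the $L_p(P_f)$-norm of the last term is at most $C\varepsilon(k+2)^{-2}$. These terms therefore contribute $O(\varepsilon)$ to the risk, as does the error in $y_0$.

For $\beta\le(r-1)/4$ the sequence $\rho_k\tau_k^{r-1}$ increases. Thus

$$\begin{aligned}\sum_{k=1}^K\min(|\theta_k|,2\tau_k)^r&\le\max_{k\le K}\rho_k(2\tau_k)^{r-1}\\&\le(\eta L)^{-\beta}\big(4\varepsilon\sqrt{p\eta L}\big)^{r-1}\le C\eta^{(r-1)/4}\psi_\beta^r .\end{aligned}$$

Combine this with (5.6), (7.2) and the relation $\varepsilon=o(\psi_\beta)$. The result is

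$$\limsup_{\varepsilon\to0}\frac{R(\mathscr S_\beta)}{\psi_\beta}\le\eta^{-\beta}+C_0\eta^{(r-1)/(4r)}, \tag{7.3}$$

where $C_0$ depends only on $A$, $p$ and $r$.

The proofs of (7.1) and (7.3) also apply to $2\beta$ with the same map $T$, because $N$ decreases with $\beta$. Hence

$$R(\mathscr S_\beta)\asymp\varepsilon^{2\beta/(2\beta+1)},\qquad R(\mathscr S_{2\beta})\asymp\varepsilon^{4\beta/(4\beta+1)} . \tag{7.4}$$

*Regularity.* Let $g\in\mathscr S_\beta-\mathscr S_\beta$ and $\|g\|_2\le u\le1$. Its coefficients are bounded by $u$, and those with $k\ge1$ have $\ell_1$-norm at most 2. By (5.6),

$$\|Tg\|\le u\|x_0\|+A(2u^{r-1})^{1/r}\le Cu^{1-1/r}.$$

We have $\ell=O(\log(1/\varepsilon))$. Also $4\beta/(4\beta+1)<1-1/r$, since $4\beta<r-1$. By (7.4), $\Lambda\to0$.

*The loss of efficiency.* As $c<2$, it suffices to consider estimators $\hat x$ with $Q(\hat x,\mathscr S_{2\beta})\le2R(\mathscr S_{2\beta})$. Since $f_0\in\mathscr S_{2\beta}$, their risk at $f_0$ is $o(\psi_\beta)$. Lemma 5(ii) then gives $Q(\hat x,\mathscr S_\beta)\ge(c'-o(1))\psi_\beta$.

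Choose first $\eta$, and then $\beta$, so small that the right-hand side of (7.3) is at most $c'/c$. It follows that $\liminf\mathrm{LEF}\ge c$. □

PROOF OF THEOREM 3(ii). Let $N=\lceil e^{1/\varepsilon}\rceil$, and divide $(1/2,1]$ into $N$ equal intervals $I_k$. Let $h_1,\dots,h_N$ be orthonormal functions supported in $[0,1/2]$ and bounded by $\sqrt2$, for example rescaled Rademacher functions. Put

$$g_k=\sqrt\varepsilon\,h_k+\mathbf 1_{I_k},\qquad\mathscr F_j=\varepsilon^{j/8}\operatorname{conv}\{0,g_1,\dots,g_N\},\quad j=1,2 .$$

Then $\mathscr F_2\subset\mathscr F_1$, and the $g_k$ are orthogonal. For small $\varepsilon$ we have $\varepsilon\le\|g_k\|_2^2\le2\varepsilon$ and $\|g_k\|_\infty=1$.

The nonrandom estimator $\frac12\varepsilon^{j/8}\mathbf 1_{(1/2,1]}$ shows that $R_j\le\varepsilon^{j/8}/2$. Lemma 5 applies to $f_0=0$ and $f_k=\varepsilon^{j/8}g_k$, with $D=\varepsilon^{j/8}$. Its first part gives $R_j\asymp\varepsilon^{j/8}$. By its second part, any estimator with $Q(\hat x,\mathscr F_2)\le2R_2$ satisfies

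$$Q(\hat x,\mathscr F_1)\ge(1-o(1))\varepsilon^{1/8}\ge(2-o(1))R_1.$$

Hence $\liminf\mathrm{LEF}\ge2$.

It remains to check regularity. If $g=\sum\theta_kg_k$ with $|\theta|_1\le2$ and $\|g\|_2\le u$, then $\|g\|_\infty\le\max(2\sqrt{2\varepsilon},\,u/\sqrt\varepsilon)$. Therefore $\Lambda=O\big(\varepsilon^{1/4}\sqrt{\log(1/\varepsilon)}\big)$. The scale is regular, and (4.3) gives $\mathrm{LEF}\to2$. □

## APPENDIX

**A1. Proof of Lemma 6.** Let $B\subset[0,1]$ have measure $\alpha\in(0,1)$, and put $\bar\alpha=1-\alpha$. For $1<q<\infty$, direct computation gives

$$\begin{aligned}\|\mathbf 1_B-\alpha\|_q^q&=\alpha\bar\alpha\,(\alpha^{q-1}+\bar\alpha^{q-1}),\\ \min_{\gamma\in\mathbb R}\|\mathbf 1_B-\gamma\|_q^q&=\alpha\bar\alpha\,\big(\alpha^{1/(q-1)}+\bar\alpha^{1/(q-1)}\big)^{-(q-1)}.\end{aligned}$$

For $q=1$ these two quantities are $2\alpha\bar\alpha$ and $\min(\alpha,\bar\alpha)$. Thus, for $1\le q<\infty$,

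$$c_q=\sup_{\alpha,\gamma}\ \|\mathbf 1_B-\alpha\|_q\big/\|\mathbf 1_B-\gamma\|_q. \tag{A.1}$$

*Proof of* (i). As in the example of Opial (1967), we use two-valued functions. Choose $\alpha$ and $\gamma$ for which the ratio in (A.1) is at least $c$. Let $B_1,B_2,\dots$ be subsets of $[0,1]$ of measure $\alpha$ that are independent under Lebesgue measure. With $t=\|\mathbf 1_{B_1}-\gamma\|_q$, put

$$x_k=(\mathbf 1_{B_k}-\alpha)/t,\qquad a=(\gamma-\alpha)/t,\qquad h_k=(\mathbf 1_{B_k}-\alpha)/\sqrt{\alpha\bar\alpha}.$$

Then $\|x_k-a\|_q=1$, $\|x_k\|_q\ge c$ and $\|a\|_q=|\int(x_k-a)|\le1$. The $x_k$ are independent, centered and uniformly bounded. So the last inequality in (5.6) holds with $r=2$, by Hoeffding's inequality.

*Proof of* (ii) *when $X$ contains $\ell_q^n$ uniformly.* Apply (i) with some $c'\in(c,c_q)$. The functions $a,x_1,\dots,x_N$ are constant on the atoms generated by $B_1,\dots,B_N$. They therefore lie in an isometric copy of $\ell_q^{2^N}$. Map this copy into $X$ by a linear map $J$ with $(c/c')\|v\|_q\le\|Jv\|\le\|v\|_q$. The images form a $(c,2,A)$-system.

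*Proof of* (ii) *when $X$ is superreflexive.* We combine Mazur's construction of basic sequences with the argument of Gurarii and Gurarii (1971).

Fix $c'\in(c,\kappa(X))$ and an integer $N'$. By Definition 3 there is a point $a$ with the following property: every closed subspace of codimension at most $5^{N'}$ contains an $x$ with $\|x\|>c'\|x-a\|$. Necessarily $a\ne0$, and we may assume that $\|a\|=1$. Let $\phi_0$ be a norming functional of $a$.

Choose such points $x_1,\dots,x_{N'}$ successively, all in the kernel of $\phi_0$. After choosing $x_k$, take the functionals (5.1) for the span of $x_1,\dots,x_k$, extend them to $X$, and require all later points to lie in their kernels. At most $5^{N'}$ conditions are imposed at any step.

If $u$ is a linear combination of $x_1,\dots,x_k$ and $w$ is a linear combination of later points, then $\|u\|\le2\|u-w\|$. Consequently,

$$\max(\|u\|,\|w\|)\le3\|u-w\|. \tag{A.2}$$

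Put $t_k=\|x_k-a\|$. Applying $\phi_0$ gives $t_k\ge1$. The inequalities $c't_k<\|x_k\|\le t_k+1$ give $t_k<1/(c'-1)$.

Given $N$, take $N'$ large enough. By the pigeonhole principle, $N$ of the $t_k$ lie in one interval $[tc/c',t]$ with $t\ge1$. Keep these points, and divide them and $a$ by $t$. The first three inequalities in (5.6) now hold, and $\|x_k\|\le2$.

By (A.2) and (5.3), vectors $u,w$ as above satisfy

$$\|u+w\|_*\le2^{1/r_0}\max(\|u\|_*,\|w\|_*),\qquad2^{1/r_0}=2\sqrt{1-\delta(1/3)},$$

where $1<r_0\le2$. By induction on $i$, a sum of at most $2^i$ terms $\theta_kx_k$ with $|\theta_k|\le1$ has $\|\cdot\|_*$-norm at most $2\cdot2^{i/r_0}$.

Fix $r\in(1,r_0)$. For a general $\theta$, rank the coefficients by decreasing absolute value. Those with ranks in $[2^i,2^{i+1})$ are at most $2^{-i/r}|\theta|_r$ in absolute value. Hence

$$\Big\|\sum_k\theta_kx_k\Big\|_*\le2|\theta|_r\sum_{i\ge0}2^{i/r_0-i/r}.$$

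The series converges, and the two norms are equivalent. This gives the last inequality in (5.6), with $A$ independent of $N$. □

**A2. Proof of Proposition 1.** Let $X$ contain $\ell_q^n$ uniformly. The first assertion is trivial if $c_q=1$, so let $1<c<c_q$. Take a $(c,2,A)$-system of length $N$, as constructed in A1. By (5.6) and duality, $\sum_k\phi(x_k)^2\le A^2$ for every functional $\phi$.

Apply Lemma 1 with any $c'\in(\kappa(X),3]$. For some $k\le N$ we have $\max_{\phi\in\Phi(a)}|\phi(x_k)|\le A\sqrt{m/N}$. Then (5.4) gives

$$c\le c'+8A\sqrt{m/N}.$$

Let $N\to\infty$, and then let $c'\downarrow\kappa(X)$ and $c\uparrow c_q$. This proves that $\kappa(X)\ge c_q$. In particular, $\kappa(L_q)\ge c_q$.

For the converse, let $1<q<\infty$. By (A.1) and scaling, the inequality

$$E|U|^q\le c_q^q\,E|U-1|^q \tag{A.3}$$

holds for every centered random variable $U$ that takes at most two values. Every centered distribution on the line is a mixture of such distributions. So (A.3) holds for all centered $U$.

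The case $a=0$ of (4.1) is trivial, and by homogeneity we may assume that $\|a\|_q=1$. Put

$$E=\Big\{x\in L_q:\ \int x\,|a|^{q-1}\operatorname{sign}a=0\Big\}.$$

For $x\in E$, the variable $U=x/a$ is centered under the probability measure $|a(t)|^q\,dt$. By (A.3),

$$\int_{\{a\ne0\}}|x|^q\le c_q^q\int_{\{a\ne0\}}|x-a|^q .$$

On $\{a=0\}$ we have $x=x-a$. Hence (4.1) holds with $c=c_q$ on a subspace of codimension one. □
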